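\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\inP}{\stackrel{p}{\to}}
\newcommand{\T}{\intercal}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Exact and Optimal Weak-Instrument Robust Tests under Balanced Pleiotropy in Summary-Data Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelian randomization (MR) estimates the effect of an exposure on an outcome from genetic instruments, which are often weak and often act on the outcome directly. Wang and Kang proved that three summary-data tests have correct asymptotic size with a fixed number of weak but valid instruments. Existing methods that allow every instrument a balanced direct effect rely on random-effects models and on approximations. We construct tests whose size is exactly $\alpha$ for any number $L\ge2$ of instruments, any instrument strength and any known covariance of the normal summary statistics. Every instrument may have a direct effect, drawn independently from its own unknown symmetric distribution, with no moment condition. With many independent weak instruments, one of the tests adapts to the unknown distributions and attains the local power envelope of all exact tests. Under a shape condition that covers normal, $t$ and spike-and-slab effects, it attains the envelope of all asymptotically valid tests, so exactness costs no power. In a benchmark model it is strictly more efficient than the debiased inverse-variance weighted estimator unless the instrument effects and direct effects are both centered normal.
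\end{abstract}

\section{Introduction}
Mendelian randomization (MR) treats genetic variants as instrumental variables (IVs) for the effect of an exposure on an outcome \citep{davey2003}. A variant qualifies if it (A1) predicts the exposure, (A2) is unrelated to the confounders, and (A3) reaches the outcome only through the exposure. In the two-sample summary-data design, the analyst sees each variant's estimated associations with the exposure and with the outcome, and their standard errors, as reported by genome-wide association studies (GWAS).

This paper concerns inference when (A1) and (A3) fail together. For (A1) alone, Theorem 1 of \citet{wang2022} shows that summary-data versions of the Anderson--Rubin, Kleibergen and conditional likelihood ratio tests, called mrAR, mrK and mrCLR, have asymptotic size $\alpha$ with a fixed number of weak instruments; see \citet{choi2018} and \citet{kasenally2026} for related two-sample tests. That theorem requires all instruments to be valid. In practice direct effects on the outcome, or pleiotropy, are widespread, and the mrAR interval in the application of \citet{wang2022} was empty. The usual remedy is to assume that pleiotropy is \emph{balanced}, so that positive and negative direct effects are equally likely. Balance does not rescue the three tests: we show in Section \ref{sec:compare} that their Type I errors can all tend to one.

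Several methods allow balanced pleiotropy. The adjusted profile score of \citet{zhao2020}, its empirical Bayes refinement \citep{zhao2019} and the debiased inverse-variance weighted (dIVW) estimator of \citet{ye2021} use random effects with a common variance. Their intervals rest on normal approximations that need many instruments and enough total strength. The closest work to ours is the Kleibergen-OH test of \citet{patel2024}, which is designed for weak instruments, assumes normal direct effects and plugs in an estimate of their variance. None of these methods has a finite-sample guarantee. Randomization tests are exact under weak instruments \citep{imbens2005}, and flipping the signs of the outcome associations gives an exact test of \emph{no} effect in two independent samples. A confidence set, however, needs tests of nonzero effects. There the residual shares estimation error with the exposure association, and the sign symmetry is lost.

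Our contribution is to obtain the size guarantee of \citet{wang2022} as a finite-sample identity, without requiring any instrument to be valid, and with optimal power. Theorem \ref{thm:size} gives two tests of size exactly $\alpha$ under arbitrary independent symmetric direct effects. Theorem \ref{thm:power} determines the local power envelope with many weak instruments and shows that one of the tests attains it. The main step is an explicit family of bounded scores with mean exactly zero under the null, together with a proof that this family loses no information. To our knowledge, neither an exact test of a nonzero effect with nontrivial power nor the power envelope was previously available in this model.

We borrow several tools. Correcting a score for normal measurement error goes back to \citet{stefanski1989}. Symmetry of errors is exploited through characteristic functions by \citet{delaigle2016} and \citet{nghiem2020}. Adding noise to create independence is the idea of data fission \citep{leiner2025}, used in MR by \citet{ma2023}. The martingale that turns a bounded score into a test is a variant of the Gaussian-efficient betting rule of \citet{martinez2026}. Series estimation of an efficient score follows \citet{newey1988}. For errors-in-variables regression with \emph{normal} errors, the efficiency theory is due to \citet{bickel1987}.

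\section{Setup and Method}
\subsection{Review: Summary Data with Balanced Pleiotropy}\label{sec:review}
Let $\widehat\gamma,\widehat\Gamma\in\reals^L$ be the estimated IV-exposure and IV-outcome associations. Let $\beta$ be the exposure effect, $\gamma\in\reals^L$ the true IV-exposure associations and $\delta\in\reals^L$ the direct effects.

\begin{assumption}\label{as:normal}
We have $\widehat\gamma=\gamma+e_\gamma$ and $\widehat\Gamma=\beta\gamma+\delta+e_\Gamma$, where $(e_\gamma,e_\Gamma)\sim N(0,\Sigma)$ is independent of $\delta$ and $\Sigma\in\reals^{2L\times2L}$ is known and positive definite.
\end{assumption}
\begin{assumption}\label{as:balanced}
The direct effects $\delta_1,\dots,\delta_L$ are independent, and each $\delta_j$ has the same distribution as $-\delta_j$.
\end{assumption}

The normal model of \citet{wang2022} is the case $\delta=0$ and $e_\gamma\perp e_\Gamma$. They allow a consistent estimate in place of $\Sigma$, and so does Theorem \ref{thm:size}(b). Assumption \ref{as:normal} permits correlated instruments and overlapping samples, and places no condition on $\gamma$. In Assumption \ref{as:balanced}, the distribution of $\delta_j$ may change with $j$, may depend on $\gamma$, and need not have a mean.

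Symmetry cannot be weakened to $E\delta_j=0$, by the argument of \citet{bahadur1956}. Let $\delta_j$ equal $(\beta-\beta_0)\gamma_j$ with probability $1-\epsilon$, and otherwise the value that makes its mean zero. Data with effect $\beta_0$ and these direct effects are within $L\epsilon$ in total variation of data with effect $\beta$ and valid instruments. Since $\epsilon$ is arbitrary, no test of level $\alpha$ could have power above $\alpha$ against the latter.

We test $H_0:\beta=\beta_0$, and first put the data in a standard form. Let $\sigma_j^2={\rm Var}(\widehat\gamma_j)$ and $V_j=(\widehat\gamma_j,\widehat\Gamma_j-\beta_0\widehat\gamma_j)/\sigma_j$. Let $\Psi$ be the covariance matrix of $V=(V_1,\dots,V_L)$ given $\delta$, and let $\Psi_0$ retain only its $2\times2$ diagonal blocks. Let $\lambda\ge0$ be the largest eigenvalue of $\Psi-\Psi_0$. Draw an independent $\zeta\sim N(0,I_{2L})$ and set
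\[
Z=(1+\lambda)^{-1/2}\{V+(\lambda I_{2L}+\Psi_0-\Psi)^{1/2}\zeta\}.
\]
We call the instruments \emph{independent} if $\Psi=\Psi_0$, the standard model after clumping. In that case $Z=V$ and no noise is added. In every case the pairs $Z_j=(X_j,U_j)$ are independent and
\begin{equation}\label{eq:model}
Z_j=\begin{pmatrix}\mu_j\\ a_j+\Delta\mu_j\end{pmatrix}+\xi_j,\qquad
\xi_j\sim N(0,\Omega_j),\qquad
\Omega_j=\begin{pmatrix}1&c_j\\c_j&v_j\end{pmatrix}.
\end{equation}
Here $\Delta=\beta-\beta_0$, $(\mu_j,a_j)=(\gamma_j,\delta_j)/(\sigma_j\sqrt{1+\lambda})$, and $\Omega_j$ is known. We write $\omega_j=(\sigma_j,c_j,v_j)$ and $O_j=(Z_j,\omega_j)$. With independent samples and instruments, $c_j=-\beta_0$.

\subsection{Exact Tests for the Exposure Effect}\label{sec:tests}
The first test removes the correlation $\rho_j=c_j/\sqrt{v_j}$ by adding noise. With new independent standard normal variables $\zeta_j'$, let
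\[
\widetilde X_j=X_j+|\rho_j|^{1/2}\zeta_j',\qquad
\widetilde U_j=U_j-{\rm sgn}(\rho_j)|v_j\rho_j|^{1/2}\zeta_j'.
\]
Let $p_>$ and $p_=$ be the proportions of $\varepsilon\in\{-1,1\}^L$ for which $|\sum_j\varepsilon_j\widetilde X_j\widetilde U_j|$ exceeds, respectively equals, $|\sum_j\widetilde X_j\widetilde U_j|$. The sign-flip test, \emph{mrSF}, rejects with probability $\min\{1,(\alpha-p_>)_+/p_=\}$.

The added noise loses information. The second test avoids this loss by using the functions
\begin{equation}\label{eq:psi}
\psi_{s,t}(x,u,\omega)=e^{\ii sx}\{\sin(tu)-\ii\tanh(stc)\cos(tu)\},\qquad s,t\in\reals.
\end{equation}
\begin{lem}\label{lem:score}
We have $|\psi_{s,t}|\le1$. If $(X,U)\sim N((\mu,m),\Omega)$ with $\Omega$ as in \eqref{eq:model}, then
\[
E\psi_{s,t}(X,U,\omega)=e^{\ii s\mu}\sin(tm)\,\frac{e^{-(s^2+vt^2)/2}}{\cosh(stc)}.
\]
In particular, $E\psi_{s,t}(O_j)=0$ under Assumptions \ref{as:normal}--\ref{as:balanced} and $H_0$.
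\end{lem}

Let $f_1,f_2,\dots$ list the real and imaginary parts of $e^{\ii p^\T\omega}\psi_{s,t}/(1+s^2+t^2)$ over $p\in\mathbb Q^3$ and $s,t\in\mathbb Q$. Each of $f_k$, $\partial_uf_k$, $\partial_x\partial_uf_k$ and $\partial_u^2f_k$ is bounded by one. Choose integers $K\ge1$ and $1\le L_0<L$, and put $N=L-L_0$, $f=(f_1,\dots,f_K)^\T$ and
\[
\dot f=x\,\partial_uf-\partial_x\partial_uf-c\,\partial_u^2f.
\]
Split the level as $\alpha=\alpha_++\alpha_-$ with $\alpha_\pm\ge0$. The choice $\alpha_\pm=\alpha/2$ gives an equal-tailed test, and $\alpha_-=0$ or $\alpha_+=0$ gives a one-sided test. The exact score test, \emph{mrES}, has three steps.
\begin{enumerate}
\item \emph{Learn a score from the first $L_0$ instruments.} Compute
\[
\widehat G=\frac1{L_0}\sum_{j\le L_0}f(O_j)f(O_j)^\T,\quad
\widehat d=\frac1{L_0}\sum_{j\le L_0}\dot f(O_j),\quad
\widehat b=(\widehat G+K^{-1}I_K)^{-1}\widehat d,\quad
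\widehat{\cI}=\widehat b^\T\widehat d+\frac1L.
\]
For $i=1,\dots,N$, let $W_i=\widehat b^\T f(O_{L_0+i})/\widehat{\cI}^{1/2}$. Then $|W_i|\le B:=(1+\|\widehat b\|_1)/\widehat{\cI}^{1/2}$.
\item \emph{Update two rejection probabilities.} Start from $M_0^\pm=\alpha_\pm$ and set
\begin{equation}\label{eq:mart}
M_i^\pm=M_{i-1}^\pm\pm A_i^\pm W_i,\qquad
A_i^\pm=\min\left\{\frac{\phi(\Phi^{-1}(M^\pm_{i-1}))}{\sqrt{N-i+1}},\ \frac{M^\pm_{i-1}}{B},\ \frac{1-M_{i-1}^+-M_{i-1}^-}{B}\right\},
\end{equation}
where $\phi$ and $\Phi$ are the standard normal density and distribution function and $\phi(\pm\infty)=0$.
\item \emph{Decide.} Using one independent uniform draw, reject in favor of $\beta>\beta_0$ with probability $M_N^+$, reject in favor of $\beta<\beta_0$ with probability $M_N^-$, and accept otherwise.
\end{enumerate}

\begin{theorem}\label{thm:size}
Suppose Assumptions \ref{as:normal}--\ref{as:balanced} and $H_0:\beta=\beta_0$ hold, and let $\alpha\in(0,1)$.
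\begin{enumerate}
\item[(a)] For every $L\ge2$, every $\gamma$, every $\Sigma$ and every choice of $K$ and $L_0$,
\[
P(\text{\rm mrSF rejects})=P(\text{\rm mrES rejects})=\alpha,\qquad EM_N^\pm=\alpha_\pm.
\]
\item[(b)] Fix $L$, $K$ and $L_0$, and let the sample size $n\to\infty$. Suppose $n\Sigma$ has a positive definite limit, $n(\widehat\Sigma-\Sigma)\inP0$, $\sqrt n\gamma$ converges, and $\sqrt n\delta$ converges in distribution. If the tests are computed with $\widehat\Sigma$ in place of $\Sigma$, both rejection probabilities tend to $\alpha$.
\end{enumerate}
\end{theorem}

With $\delta=0$ and independent samples, part (b) is the setting of Theorem 1 of \citet{wang2022}. Part (a) takes no limit, so it also holds along any sequence in which $L$ grows. Inverting either test, with the auxiliary random numbers held fixed across $\beta_0$, gives a confidence set with coverage exactly $1-\alpha$, including at $\gamma=0$.

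\subsection{Optimal Power with Many Weak Instruments}\label{sec:power}
To study power we let $L\to\infty$ while each instrument stays weak, in the sense that $\gamma_j$ has the order of its standard error. The next two assumptions play no role in size control.

\begin{assumption}\label{as:many}
The instruments are independent. The triples $(\omega_j,\mu_j,a_j)$ are independent draws from a fixed unknown distribution $\Pi$, and \eqref{eq:model} holds conditionally on them. Under $\Pi$, $a$ is symmetric about zero given $(\omega,\mu)$, $0<E\mu^2<\infty$, and the eigenvalues of $\Omega$ are bounded away from zero and infinity.
\end{assumption}
\begin{assumption}\label{as:shape}
For almost every $\omega$, the conditional distribution $\Pi_\omega$ of $\theta=(\mu,a)$ is not concentrated on a Lebesgue null set, and there is a constant $C_\omega$ such that $\Pi_\omega(r\theta\in A)\le C_\omega\Pi_\omega(\theta\in A)$ for all $r\in[1/2,1]$ and all Borel sets $A$.
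\end{assumption}

Assumption \ref{as:shape} holds with $C_\omega=4$ if $\mu$ and $a$ are conditionally independent and each has a density that is unimodal at zero, possibly mixed with a point mass at zero. This covers normal, Laplace, $t$ and spike-and-slab effects. It also holds for finite mixtures of nondegenerate bivariate normal distributions, because the density ratio of $N(rm,r^2S)$ to $N(m,S)$ is at most $4\exp(m^\T S^{-1}m/2)$ for $r\in[1/2,1]$.

Let $P_\Delta$ be the distribution of $O_j$ under Assumption \ref{as:many}. Inner products and norms of functions are taken in $L^2(P_0)$, and $\cU$ denotes the closed linear span of $f_1,f_2,\dots$. For a function $\psi$ and fixed $\omega$, write
\[
H\psi(\theta)=E\psi(\theta+\xi,\omega),\qquad \xi\sim N(0,\Omega).
\]
We call $\psi$ \emph{unbiased} if, for almost every $\omega$, $H\psi$ is finite and $H\psi(\mu,-a)=-H\psi(\mu,a)$ on $\reals^2$. These are the candidate estimating functions under balanced pleiotropy. Lemma \ref{lem:complete} shows that the family \eqref{eq:psi} generates them.

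\begin{lem}\label{lem:complete}
Under Assumption \ref{as:many}, $\cU$ contains every bounded unbiased function. If Assumption \ref{as:shape} also holds, $\cU$ contains every unbiased function in $L^2(P_0)$.
\end{lem}

The score for $\Delta$ at zero is $\ell=E[\mu\,(\Omega^{-1}\xi)_2\mid O]$. Let $\ell^*$ be its orthogonal projection on $\cU$, and define the information
\[
\cI=\|\ell^*\|^2.
\]
Write $z_\alpha=\Phi^{-1}(1-\alpha)$. By the \emph{null model} we mean all distributions with independent instruments that satisfy Assumptions \ref{as:normal}--\ref{as:balanced} and $H_0$.

\begin{theorem}\label{thm:power}
Suppose Assumption \ref{as:many} holds, $\beta=\beta_0+h/\sqrt L$ for a fixed $h\neq0$, and $L\to\infty$. Then $0<\cI<\infty$ and the following hold.
\begin{enumerate}
\item[(a)] If $L_0/L\to0$, $K\to\infty$ and $K^6/L_0\to0$, then mrES satisfies
\[
EM_N^\pm\to\Phi(\pm h\sqrt{\cI}-z_{\alpha_\pm}),\qquad E\{M_N^\pm(1-M_N^\pm)\}\to0.
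\]
\item[(b)] Any sequence of tests with rejection probability exactly $\alpha$ throughout the null model satisfies
\begin{equation}\label{eq:envelope}
\limsup_{L\to\infty}P(\text{\rm reject})\le\Phi(|h|\sqrt{\cI}-z_\alpha).
\end{equation}
\item[(c)] Under Assumption \ref{as:shape}, the bound \eqref{eq:envelope} holds for any sequence of tests whose size over the null model is at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Thus one-sided mrES is asymptotically most powerful against every local alternative on its side, although it uses no knowledge of $\Pi$. Each tail of the equal-tailed version is optimal at level $\alpha/2$. By part (c), replacing the exact guarantee with an asymptotic one gains nothing.

\subsection{Additional Properties of mrES and mrSF}\label{sec:add}
First, the random draw in mrES can be avoided. By Theorem \ref{thm:power}(a), $M_N^\pm$ is asymptotically zero or one. Fix $\epsilon\in(0,1)$, run the first two steps at level $\alpha(1-\epsilon)$, and reject if $M_N^++M_N^-\ge1-\epsilon$. With independent instruments this test is deterministic. Its size is at most $\alpha$ for every $L$ by Markov's inequality, and its limiting power is that of mrES at level $\alpha(1-\epsilon)$.

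Second, with independent samples and instruments, mrES needs normality only of $\widehat\gamma$. The errors in $\widehat\Gamma$ may be any independent symmetric variables, and their stated standard errors may be any positive constants. To see this, absorb $e_\Gamma$ into $\delta$. Lemma \ref{lem:score} holds for singular $\Omega$, and $\psi_{s,t}$ depends on $\Omega$ only through $c=-\beta_0$.

Third, exact tests retain power outside Assumption \ref{as:many}. The next result allows fixed $\gamma$, correlated instruments and an average strength that tends to zero.

\begin{theorem}\label{thm:consistent}
Suppose Assumptions \ref{as:normal}--\ref{as:balanced} hold along a sequence in which $|\Delta|$, $v_j$ and $Ea_j^2$ are uniformly bounded. Let $m_L=\sum_j\mu_j^2$. If $\max_j\mu_j^2/m_L\to0$ and $|\Delta|m_L/(m_L+L)^{1/2}\to\infty$, then the power of mrSF tends to one.
\end{theorem}

For fixed $\Delta\ne0$, the last condition is $m_L/\sqrt L\to\infty$. With independent instruments this is the strength condition under which \citet{ye2021} justify the dIVW interval. Here it is needed only for power.

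\section{Comparison with Existing Methods}\label{sec:compare}
We compare the methods in a benchmark model where the calculations are explicit. Suppose Assumption \ref{as:many} holds, the samples are independent, $\omega_j$ is constant, and $\mu$ is independent of $a$. Let $\kappa=E\mu^2$, so that $1+\kappa$ is the mean F statistic, and let $\tau^2=Ea^2<\infty$. The dIVW estimator equals $\beta_0+\sum_j(X_jU_j+\beta_0)/\sum_j(X_j^2-1)$. By the central limit theorem, its asymptotic variance under $H_0$ is $1/(L\cI_{\rm dIVW})$, where
\[
\cI_{\rm dIVW}=\frac{\kappa^2}{(1+\kappa)(v+\tau^2)+\beta_0^2}.
\]

\begin{theorem}\label{thm:compare}
In the benchmark model the following hold.
\begin{enumerate}
\item[(a)] If $\beta_0\ne0$ and $\tau>0$, the Type I errors of mrAR, mrK and mrCLR tend to one as $L\to\infty$.
\item[(b)] We have $\cI\ge\cI_{\rm dIVW}$. Equality holds if and only if $\mu\sim N(0,\kappa)$ and $a\sim N(0,\tau^2)$, where $\tau=0$ is allowed.
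\end{enumerate}
\end{theorem}

Theorem \ref{thm:compare} also bounds the price of robustness when the instruments happen to be valid. If $\tau=0$, then $U_j$ and $X_j-cU_j/v$ are independent given $\mu_j$, and the mrK statistic has limiting noncentrality $h^2\cI_{\rm mrK}$ with $\cI_{\rm mrK}=\kappa^2/\{(1+\kappa)v-\beta_0^2\}$. Since $\beta_0^2<v$,
\[
\frac{\cI}{\cI_{\rm mrK}}\ge\frac{(1+\kappa)v-\beta_0^2}{(1+\kappa)v+\beta_0^2}\ge\frac{\kappa}{\kappa+2}.
\]
The asymptotic efficiency of mrES relative to mrK is therefore at least one for the null of no effect. It exceeds $0.92$ for every null value when the mean F statistic is $25$.

\section{Summary, Limitations, and Recommendations}
Weak-instrument robust inference in summary-data MR does not require valid instruments or a parametric model for balanced pleiotropy. Symmetry of the direct effects is enough for tests of exact size, and with many independent instruments one such test is asymptotically optimal.

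The results have limits. Directional pleiotropy is not covered, and the instruments must be selected and ordered without using the data being analyzed. Exactness is a statement about the normal model with known $\Sigma$; for estimated $\Sigma$ we have treated only fixed $L$. Optimality is proved for independent instruments and relative to the null model, so a test that assumes more, such as valid instruments or normal direct effects, can be more powerful when it is right. Theorem \ref{thm:power} gives no rate of convergence, and we report no simulations.

These results suggest using mrES when there are many independent instruments and pleiotropy is plausible. Any finite list of the functions $f_k$ fixed in advance preserves its size. With few instruments, mrSF has the advantage of needing no tuning. When the instruments are known to be valid, the guarantee for mrCLR continues to apply.

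\appendix
\section{Appendix: Proofs}
\subsection{Proof of Lemma \ref{lem:score}.}
The bound follows from $|\tanh|\le1$. For the mean, write
\begin{equation}\label{eq:psi2}
\psi_{s,t}=\frac{e^{stc}e^{\ii sx+\ii tu}-e^{-stc}e^{\ii sx-\ii tu}}{2\ii\cosh(stc)}
\end{equation}
and use $Ee^{\ii sX\pm\ii tU}=e^{\ii s\mu\pm\ii tm}e^{-(s^2+vt^2)/2\mp stc}$. Under $H_0$, condition on $a_j$ and note that $E\sin(ta_j)=0$ by symmetry. \qed

\subsection{Proof of Theorem \ref{thm:size}.}
(a) The normal errors in $\widetilde X_j$ and $\widetilde U_j$ have covariance $c_j-\rho_j\sqrt{v_j}=0$. Hence the $2L$ variables $\widetilde X_j,\widetilde U_j$ are independent, and under $H_0$ each $\widetilde U_j$ is symmetric. Given their absolute values, the products $\widetilde X_j\widetilde U_j$ therefore have uniformly distributed signs. The rejection probability of mrSF averages to $\alpha$ over these $2^L$ sign patterns, by its definition.

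For mrES, condition on $O_1,\dots,O_{L_0}$. By Lemma \ref{lem:score}, the $W_i$ are independent with mean zero, and $|W_i|\le B$. The second term of the minimum in \eqref{eq:mart} keeps $M_i^\pm\ge0$. The sum $M^++M^-$ changes by $(A_i^+-A_i^-)W_i$, which is at most $B\max(A_i^+,A_i^-)\le1-M_{i-1}^+-M_{i-1}^-$. By induction the sum stays at most one, so Step 3 is well defined. Each $A_i^\pm$ is a bounded function of $W_1,\dots,W_{i-1}$. Thus $M^\pm$ is a martingale and $EM_N^\pm=\alpha_\pm$.

(b) The tests do not change if $(\widehat\gamma,\widehat\Gamma,\widehat\Sigma)$ is replaced by $(\sqrt n\widehat\gamma,\sqrt n\widehat\Gamma,n\widehat\Sigma)$. Jointly with the auxiliary normal variables, this triple converges in distribution to data that satisfy Assumptions \ref{as:normal}--\ref{as:balanced} and $H_0$, together with their true covariance matrix. The rejection probability $M_N^++M_N^-$ is a continuous function of these arguments. The rejection probability of mrSF is continuous wherever the absolute signed sums are distinct apart from the ties between $\varepsilon$ and $-\varepsilon$, which holds almost surely in the limit. Both are bounded, so the claim follows from (a). \qed

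\subsection{Proof of Lemma \ref{lem:complete}.}
Let $g\in L^2(P_0)$ be orthogonal to $\cU$, and let $\psi$ be an unbiased function of the stated kind. It suffices to show that $E[g\psi\mid\omega]=0$ almost surely. Let $P_\omega$ be the conditional null distribution of $Z$, and let $\nu(dz)=g(z,\omega)P_\omega(dz)$. For almost every $\omega$, both $g$ and $\psi$ lie in $L^2(P_\omega)$, and $\nu$ is a finite signed measure with a Lebesgue density. Put
\[
J={\rm diag}(1,-1),\qquad\bar\Omega=J\Omega J,\qquad D=\Omega+\bar\Omega=2\,{\rm diag}(1,v).
\]

\emph{Step 1: a symmetry of $\nu$.} For rational $s,t$, we have $E[e^{\ii p^\T\omega}g\psi_{s,t}]=0$ for all rational $p$, and by continuity for all real $p$. Uniqueness of Fourier transforms gives $\int\psi_{s,t}\,d\nu=0$ for almost every $\omega$. Discard countably many null sets and fix $\omega$ from now on. By continuity the identity holds for all real $s,t$. By \eqref{eq:psi2}, it says that $e^{stc}\widehat\nu(s,t)$ is even in $t$, where $\widehat\nu$ is the Fourier transform of $\nu$. The Fourier transform of $\nu*N(0,\bar\Omega)$ is $e^{-(s^2+vt^2)/2}e^{stc}\widehat\nu(s,t)$. Hence $\nu*N(0,\bar\Omega)$ is invariant under $J$.

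\emph{Step 2: bounded $\psi$.} For $t>0$, let $F(t)=\int\psi\,d\{\nu*N(0,tD)\}$. If $t\ge1$, then
\[
\nu*N(0,tD)=\nu_t*N(0,\Omega),\qquad \nu_t=\nu*N(0,\bar\Omega)*N(0,(t-1)D).
\]
The measure $\nu_t$ is $J$-invariant by Step 1, because $D$ is diagonal. Since $H\psi\circ J=-H\psi$, we get $F(t)=\int H\psi\,d\nu_t=0$ for $t\ge1$. The density of $N(0,tD)$ is holomorphic in $t$ on ${\rm Re}\,t>0$ and, locally in $t$, is dominated by an integrable function. As $\psi$ is bounded and $\nu$ is finite, $F$ is analytic on $(0,\infty)$ and so vanishes there. Finally, $\nu*N(0,tD)\to\nu$ in total variation as $t\to0$, because $\nu$ has a density. Thus $\int\psi\,d\nu=0$.

\emph{Step 3: a deformation of square-integrable $\psi$.} Now suppose Assumption \ref{as:shape} holds. Let $w(y)=\exp(-y^\T\bar\Omega^{-1}y/2)$. For $r\in[0,1)$, $\bar r=(1-r^2)^{1/2}$ and $\eta\sim N(0,\Omega)$, define
\[
T_r\psi(z)=E\{\psi(rz+\bar r\eta)\,w(\bar rz-r\eta)\}.
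\]
If $z\sim N(\theta,\Omega)$ is independent of $\eta$, the two arguments are independent, with distributions $N(r\theta,\Omega)$ and $N(\bar r\theta,\Omega)$. Therefore $H(T_r\psi)(\theta)=H\psi(r\theta)\,Hw(\bar r\theta)$. The function $Hw$ is proportional to the $N(0,D)$ density, which is $J$-invariant. So $T_r\psi$ is unbiased.

Write $|y|_\Omega^2=y^\T\Omega^{-1}y$. A change of variables gives, for a constant $C_0$,
\begin{equation}\label{eq:kernel}
T_r\psi(z)=\frac{C_0}{1-r^2}\int\psi(y)e^{-q_r(z,y)}dy,\qquad
q_r(z,y)=\frac{|y-rz|_\Omega^2+|z-ry|_{\bar\Omega}^2}{2(1-r^2)}.
\end{equation}
The quadratic form $q_r$ is positive definite on $\reals^4$. For small $r$ we have $q_r\ge\frac34q_0\ge\frac38|y|_\Omega^2$. Also, $\psi$ is square integrable under $N(\theta_0,\Omega)$ for some $\theta_0$, so $\int|\psi(y)|e^{-3|y|_\Omega^2/8}dy<\infty$ by Cauchy--Schwarz. Hence $T_r\psi$ is bounded for small $r$, and Step 2 shows that
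\[
G(r):=\int T_r\psi\,d\nu=0\quad\text{for all small }r>0.
\]

\emph{Step 4: $G$ is analytic on $(0,1)$.} Fix $r\in(0,1)$ and $\epsilon\in(0,1)$. The coefficients of $q_r$ are rational in $r$, so ${\rm Re}\,q_{r'}\ge(1-\epsilon)q_r$ for complex $r'$ near $r$. By \eqref{eq:kernel} and dominated convergence, it is enough to find $\epsilon$ with
\begin{equation}\label{eq:dom}
\iint|\psi(y)|e^{-(1-\epsilon)q_r(z,y)}\,dy\,|\nu|(dz)<\infty.
\end{equation}
Drop the second term of $q_r$, use $P_\omega=\Pi_\omega*N(0,\Omega)$, and substitute $z=\theta+\xi$ and $y=r\theta+\xi'$. The integral in \eqref{eq:dom} is then at most a constant times
\[
\int E\{|g(\theta+\xi)|\,|\psi(r\theta+\xi')|\,k_\epsilon(\xi,\xi')\}\,\Pi_\omega(d\theta),\qquad
k_\epsilon=\exp\left\{\frac{|\xi'|_\Omega^2}{2}-\frac{(1-\epsilon)|\xi'-r\xi|_\Omega^2}{2(1-r^2)}\right\},
\]
where $\xi$ and $\xi'$ are independent $N(0,\Omega)$. The quantity $Ek_0^2$ is a Gaussian integral with exponent
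\[
-\frac{(1+r^2)(|\xi|_\Omega^2+|\xi'|_\Omega^2)-4r\,\xi^\T\Omega^{-1}\xi'}{2(1-r^2)}.
\]
This form is negative definite because $1+r^2>2r$. Hence $Ek_\epsilon^2<\infty$ for small $\epsilon$. Applying Cauchy--Schwarz first in $(\xi,\xi')$ and then in $\theta$ bounds \eqref{eq:dom} by a constant times
\[
\left\{\int H(g^2)(\theta)\,\Pi_\omega(d\theta)\right\}^{1/2}\left\{\int H(\psi^2)(r\theta)\,\Pi_\omega(d\theta)\right\}^{1/2}.
\]
The first factor is the $L^2(P_\omega)$ norm of $g$. The second is finite by Assumption \ref{as:shape}, applied repeatedly if $r<1/2$. So $G$ is analytic, and by Step 3 it vanishes on $(0,1)$.

\emph{Step 5: the limit $r\to1$.} Let $r\ge1/2$. For any $\psi'\in L^2(P_\omega)$, Jensen's inequality and $0\le w\le1$ give
\[
\int(T_r\psi')^2dP_\omega\le\int H(\psi'^2)(r\theta)\,\Pi_\omega(d\theta)\le C_\omega\int\psi'^2dP_\omega.
\]
If $\psi'$ is bounded and continuous, then $T_r\psi'\to\bar w\psi'$ boundedly and pointwise, where $\bar w=Ew(\eta)>0$. Such functions are dense, so $T_r\psi\to\bar w\psi$ in $L^2(P_\omega)$. Therefore $\bar w\int\psi\,d\nu=\lim_{r\to1}G(r)=0$. \qed

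\subsection{Proof of Theorem \ref{thm:power}.}
We begin with the local power of the recursion \eqref{eq:mart}. This is a counterpart of the efficiency result of \citet{martinez2026}. We prove it because our scores form a triangular array with a growing bound.

\begin{lem}\label{lem:mart}
For each $N$, let $W_1,\dots,W_N$ be independent and identically distributed with $|W_i|\le B$. Suppose $B/\sqrt N\to0$, $\sqrt NEW_1\to m\in\reals$ and $EW_1^2\to1$. Then $EM_N^\pm\to\Phi(\pm m-z_{\alpha_\pm})$ and $E\{M_N^\pm(1-M_N^\pm)\}\to0$.
\end{lem}
\begin{proof}
Suppose $\alpha_+,\alpha_->0$. If one of them is zero, that process is identically zero, and the same proof applies without the conditions that involve it. Put $z_\pm=z_{\alpha_\pm}$, and note that $z_++z_->0$ because $\alpha<1$. Fix $T\in(0,1)$ and $R>|z_+|+|z_-|$. Define
\[
S_i=N^{-1/2}\sum_{l\le i}W_l,\qquad Y_i^\pm=(1-i/N)^{1/2}\,\Phi^{-1}(M_i^\pm),
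\]
so that $Y_0^\pm=-z_\pm$. Let $i^*$ be the first $i$ with $\max(|Y_i^+|,|Y_i^-|)>R$ or $Y_i^++Y_i^->-(z_++z_-)/2$.

For $i\le\min(i^*,TN)$, the numbers $M_{i-1}^\pm$ and $1-M^+_{i-1}-M^-_{i-1}$ are bounded below by a positive constant. Since $B=o(\sqrt N)$, the minimum in \eqref{eq:mart} equals its first term for large $N$. Uniformly for bounded $y$,
\[
\Phi^{-1}\{\Phi(y)+\phi(y)x\}=y+x+yx^2/2+O(|x|^3)\quad\text{as }x\to0.
\]
Apply this with $x=\pm W_i/\sqrt{N-i+1}$, and use $(1-1/k)^{1/2}=1-1/(2k)+O(k^{-2})$ with $k=N-i+1$. We obtain
\[
Y_i^\pm-Y_{i-1}^\pm=\pm\frac{W_i}{\sqrt N}+\frac{Y_{i-1}^\pm(W_i^2-1)}{2(N-i+1)}+O\left(\frac{1+|W_i|^3}{N^{3/2}}\right).
\]
Sum up to $\min(i^*,TN)$. The remainders have total expected absolute value $O((1+B)/\sqrt N)$. The middle terms add up to a drift of size $O(|EW_1^2-1|)$ and a martingale with variance $O(EW_1^4/N)=O(B^2/N)$. By Doob's inequality,
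\[
\max_{i\le\min(i^*,TN)}|Y_i^\pm-(\pm S_i-z_\pm)|\inP0.
\]
By Kolmogorov's inequality, $\max_i|S_i|$ is tight. Also $S_i$ cancels in the approximation to $Y_i^++Y_i^-$. It follows that $\limsup_NP(i^*\le TN)\to0$ as $R\to\infty$. With $i_T=\lfloor TN\rfloor$, the Lindeberg theorem now shows that $M_{i_T}^\pm$ converges in distribution to
\[
\Phi(Y/\sqrt{1-T}),\qquad Y\sim N(\pm mT-z_\pm,\,T).
\]
This limit has mean $\Phi(\pm mT-z_\pm)$, and it concentrates on $\{0,1\}$ as $T\to1$.

For the remaining steps, $A_i^\pm\le(N-i+1)^{-1/2}$ gives
\[
|EM_N^\pm-EM_{i_T}^\pm|\le|EW_1|\sum_{i>i_T}(N-i+1)^{-1/2}\le2|m|\sqrt{1-T}+o(1).
\]
The function $x(1-x)$ is concave with slope at most one in absolute value on $[0,1]$. So its expectation at $M^\pm$ increases by no more than the same bound between $i_T$ and $N$. Letting $T\to1$ proves both claims.
\end{proof}

\emph{Preliminaries.} If $(\mu,a)$ were observed, \eqref{eq:model} would be a normal regression model with $E\mu^2<\infty$. It is differentiable in quadratic mean at $\Delta=0$, with score $\mu(\Omega^{-1}\xi)_2$. We use two standard facts. Differentiability in quadratic mean passes to any statistic, whose score is the conditional expectation of the original score \citep[Proposition A.5.5]{bickel1993}. It also implies that the score has mean zero and that, under $P_0$,
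\begin{equation}\label{eq:lan}
\Lambda_L:=\prod_{j\le L}\frac{dP_{h/\sqrt L}}{dP_0}(O_j)=\exp\left\{\frac h{\sqrt L}\sum_{j\le L}\ell(O_j)-\frac{h^2}2\|\ell\|^2+o_p(1)\right\}
\end{equation}
\citep[Theorem 7.2]{vaart1998}. The alternatives are therefore contiguous to the null. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\langle f_k,\ell\rangle=E_0[\mu\,\partial_uf_k]=E_0\dot f_k.
\end{equation}

Clearly $\cI\le\|\ell\|^2<\infty$. Suppose $\cI=0$. By \eqref{eq:stein} and Lemma \ref{lem:score}, for all rational $s$ and $t\ne0$,
\[
E\left[\mu e^{\ii s\mu}\cos(ta)\,e^{-vt^2/2}/\cosh(stc)\right]=0.
\]
Letting $t\to0$ gives $E[\mu e^{\ii s\mu}]=0$ for all rational $s$, and hence all real $s$. Then $\mu=0$ almost surely, contrary to Assumption \ref{as:many}.

\emph{Part (a).} Let $G_K=E_0ff^\T$, $d=\langle f,\ell\rangle=\langle f,\ell^*\rangle$ and $b_K=(G_K+K^{-1}I_K)^{-1}d$. The vector $b_K$ minimizes $\|\ell^*-b^\T f\|^2+|b|^2/K$, where $|\cdot|$ is the Euclidean norm. Comparison with any fixed finite combination of the $f_k$ shows that the minimum tends to zero. Thus $b_K^\T f\to\ell^*$ in $L^2(P_0)$ and $|b_K|=o(\sqrt K)$.

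We have $|f_k|\le1$ and $|\dot f_k|\le|x|+1+|c|$. Under $P_0$, second moments and \eqref{eq:stein} therefore give $\|\widehat G-G_K\|_{\rm op}=O_p(K/\sqrt{L_0})$ and $|\widehat d-d|=O_p(\sqrt{K/L_0})$. From
\[
\widehat b-b_K=(\widehat G+K^{-1}I_K)^{-1}\{(\widehat d-d)-(\widehat G-G_K)b_K\}
\]
we get $\|\widehat b-b_K\|_1\le\sqrt K|\widehat b-b_K|=O_p(K^3/\sqrt{L_0})=o_p(1)$. Consequently
\begin{equation}\label{eq:pilot}
\|\widehat b^\T f-\ell^*\|\inP0,\qquad \widehat b^\T d\inP\cI,\qquad\widehat{\cI}\inP\cI,\qquad\|\widehat b\|_1=O_p(K).
\end{equation}
By contiguity, \eqref{eq:pilot} also holds when $\Delta=h/\sqrt L$.

Passing from $P_0$ to $P_\Delta$ adds $\Delta\mu$ to $U$. The bounds on the derivatives of $f_k$ imply, for any fixed $b$,
\[
|E_\Delta b^\T f-\Delta\,b^\T d|\le\tfrac12\Delta^2\|b\|_1E\mu^2,\qquad
|E_\Delta(b^\T f)^2-E_0(b^\T f)^2|\le2|\Delta|\,\|b\|_1^2E|\mu|.
\]
Since $K^2/\sqrt L\to0$ and $N/L\to1$, the conditional moments given the first $L_0$ instruments satisfy $\sqrt NEW_1\inP h\sqrt{\cI}$ and $EW_1^2\inP1$, and $B/\sqrt N\inP0$. Apply Lemma \ref{lem:mart} conditionally, along subsequences on which these limits hold almost surely. Bounded convergence gives (a).

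\emph{A common bound for parts (b) and (c).} We use a Neyman--Pearson argument with a least favorable direction, as in \citet{choi1996}, except that the comparison measure may be signed. Let $\pi_L\in[0,1]$ be the rejection probability of the competing test given $O_1,\dots,O_L$. For $g\in L^2(P_0)$ with mean zero, put
\[
D_L(g)=\prod_{j\le L}\{1+hg(O_j)/\sqrt L\}.
\]
Because $\max_j|g(O_j)|/\sqrt L\inP0$, the product $D_L(g)$ has the expansion \eqref{eq:lan} with $g$ in place of $\ell$, on an event of probability tending to one. Hence $(\Lambda_L,D_L(g))$ converges in distribution under $P_0$ to $(\mathcal E(\ell),\mathcal E(g))$. Here $\mathcal E(g)=\exp\{h\mathcal G(g)-h^2\|g\|^2/2\}$, and $\mathcal G$ is the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. Both sequences are uniformly integrable: $E_0D_L(g)^2\le e^{h^2\|g\|^2}$, while $\Lambda_L\ge0$ and its limit both have mean one.

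Call $g$ \emph{admissible} if $\limsup E_0[\pi_LD_L(g)]\le\alpha$. For $k>0$ we have $\pi_L\Lambda_L\le k\pi_LD_L(g)+\{\Lambda_L-kD_L(g)\}_+$. So every admissible $g$ satisfies
\begin{equation}\label{eq:np}
\limsup E_0[\pi_L\Lambda_L]\le k\alpha+E\{\mathcal E(\ell)-k\mathcal E(g)\}_+.
\end{equation}
The right side is continuous in $g\in L^2(P_0)$, so \eqref{eq:np} extends to limits of admissible functions.

Suppose $g^*=\ell-\ell^*$ is such a limit. Since $g^*\perp\ell^*$, we have $\mathcal E(\ell)=\mathcal E(\ell^*)\mathcal E(g^*)$ with independent factors. With $k=\exp(|h|\sqrt{\cI}z_\alpha-h^2\cI/2)$, the right side of \eqref{eq:np} becomes
\[
k\alpha+E\{\mathcal E(\ell^*)-k\}_+=\Phi(|h|\sqrt{\cI}-z_\alpha),
\]
which gives \eqref{eq:envelope}. It remains to show that $g^*$, which has mean zero and is orthogonal to $\cU$, is a limit of admissible functions.

\emph{Part (b).} Let $\nu_L=(1+hg^*/\sqrt L)P_0$, a signed measure of total mass one. Call $Q$ a null law if it is the distribution of $O$ in \eqref{eq:model} with $\Delta=0$, for some distribution of $(\omega,\mu,a)$ with $a$ symmetric given $(\omega,\mu)$. We claim that, for $j=0,\dots,L$ and all null laws $Q_{j+1},\dots,Q_L$,
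\[
\int(\pi_L-\alpha)\,d(\nu_L^{\otimes j}\otimes Q_{j+1}\otimes\cdots\otimes Q_L)=0.
\]
For $j=0$ this follows from exactness by conditioning on the pairs $(\omega_l,\mu_l)$. Suppose it holds for some $j<L$, and integrate out every coordinate except $O_{j+1}$. The resulting function is bounded and has mean zero under every null law. In particular this is so when $\omega$ and $\mu$ are fixed and $a$ is uniform on two opposite values. The function is therefore unbiased, and lies in $\cU$ by Lemma \ref{lem:complete}. It integrates to zero against $P_0$ and $g^*P_0$, and hence against $\nu_L$. This proves the claim for $j+1$. The case $j=L$ says that $E_0[\pi_LD_L(g^*)]=\alpha$, so $g^*$ is itself admissible.

\emph{Part (c).} Let $\mathcal T$ be the linear space of functions $g=E_0[b(\omega,\theta)\mid O]$ with $b$ bounded, even in $a$, and of mean zero. For large $L$, $(1+hb/\sqrt L)\Pi$ is a probability distribution that generates the null law $(1+hg/\sqrt L)P_0$. Thus $E_0[\pi_LD_L(g)]$ is at most the size of the test, and every $g\in\mathcal T$ is admissible.

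Let $\psi\in L^2(P_0)$ have mean zero and be orthogonal to $\mathcal T$. Then $E[b(\omega,\theta)H\psi(\theta)]=0$ for every bounded $b$ that is even in $a$. By the symmetry of $\Pi$,
\[
H\psi(\theta)+H\psi(J\theta)=0\qquad\Pi\text{-almost surely}.
\]
For almost every $\omega$, the function $\psi$ is square integrable under some $N(\theta_0,\Omega)$, so $H\psi$ is finite and real analytic on $\reals^2$. By Assumption \ref{as:shape}, the last identity holds on a set of positive Lebesgue measure, and therefore everywhere. So $\psi$ is unbiased. Lemma \ref{lem:complete} gives $\psi\in\cU$, and hence $\psi\perp g^*$. As this holds for every such $\psi$, the function $g^*$ lies in the closure of $\mathcal T$. \qed

\subsection{Proof of Theorem \ref{thm:consistent}.}
Let $T=\sum_j\widetilde X_j\widetilde U_j$ and $Q=\sum_j\widetilde X_j^2\widetilde U_j^2$. The $2L$ factors are independent, and the added noise at most doubles the variance of each normal error. So $ET=\Delta m_L$ and
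\[
{\rm Var}(T)\le EQ\le\sum_j(\mu_j^2+2)(\Delta^2\mu_j^2+Ea_j^2+2v_j)\le\Delta^2m_L\max_j\mu_j^2+O(m_L+L)=o(\Delta^2m_L^2).
\]
Hence $Q/T^2\inP0$. Chebyshev's inequality for the random signs gives $p_>+p_=\le Q/T^2$, and mrSF rejects with probability one when $p_>+p_=\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:compare}.}
(a) Here $c=-\beta_0$. In our notation, the vectors $S$ and $R$ of \citet{wang2022} have entries
\[
S_j=U_j/\sqrt v,\qquad R_j=(X_j-cU_j/v)/(1-c^2/v)^{1/2}.
\]
Let $Q_S=S^\T S$, $Q_{SR}=S^\T R$ and $Q_R=R^\T R$. Under $H_0$, the law of large numbers gives
\[
\frac{Q_S}L\inP1+\frac{\tau^2}v,\qquad
\frac{Q_{SR}}L\inP\frac{\beta_0\tau^2}{v(v-c^2)^{1/2}}\ne0,\qquad
\frac{Q_R}L\inP1+\frac{\kappa+c^2\tau^2/v^2}{1-c^2/v}>1.
\]
The mrAR statistic is $Q_S$, and its critical value is $L+o(L)$. The mrK statistic $Q_{SR}^2/Q_R$ grows linearly in $L$, and its critical value is fixed. So both tests reject with probability tending to one.

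The mrCLR statistic is the positive root $x$ of $x^2+(Q_R-Q_S)x=Q_{SR}^2$, so $x/L$ has a positive limit. Its p-value, given by the integral in Theorem 1 of \citet{wang2022}, is the probability that
\[
\chi_L^2>\frac{x+Q_R}{1+Q_RB_L/x}
\]
with $x$ and $Q_R$ held fixed, where $B_L\sim{\rm Beta}(1/2,(L-1)/2)$ is independent of $\chi^2_L$. Since $B_L\inP0$, $\chi_L^2/L\inP1$ and the limit of $Q_R/L$ exceeds one, the p-value tends to zero in probability.

(b) Let $\psi_0=xu-c$. As $s\to0$ through the rationals, ${\rm Im}\,\psi_{s,s}/s^2\to\psi_0$ pointwise, with the square-integrable bound $|xu|+|c|$. So $\psi_0\in\cU$. Direct calculation gives $\langle\psi_0,\ell\rangle=E[\mu X]=\kappa$ and $\|\psi_0\|^2=(1+\kappa)(v+\tau^2)+c^2$. By Cauchy--Schwarz, $\cI\ge\kappa^2/\|\psi_0\|^2=\cI_{\rm dIVW}$. Equality holds if and only if $\psi_0=k\ell^*$ with $k=\|\psi_0\|^2/\kappa$, that is, if and only if $\psi_0-k\ell$ is orthogonal to every $\psi_{s,t}$.

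Let $F_1(s)$ and $F_2(t)$ be the characteristic functions of $\mu$ and $a$, and let $e(s,t)=\exp\{-(s^2+vt^2)/2-stc\}$. Differentiating the characteristic function $F_1F_2e$ of $Z$, and integrating by parts as in \eqref{eq:stein}, we find
\begin{align*}
E_0[\psi_0e^{\ii sX+\ii tU}]&=e(s,t)\{-F_1'F_2'+(vt+sc)F_1'F_2+(s+tc)F_1F_2'-(s+tc)(vt+sc)F_1F_2\},\\
E_0[\ell e^{\ii sX+\ii tU}]&=e(s,t)\,tF_1'F_2.
\end{align*}
The function $F_2$ is even. By \eqref{eq:psi2}, taking the parts that are odd in $t$, the orthogonality is equivalent to
\begin{equation}\label{eq:cf}
-F_1'F_2'+(v-k)tF_1'F_2+sF_1F_2'-(v+c^2)stF_1F_2=0\quad\text{for all }s,t.
\end{equation}
This holds for $F_1=e^{-\kappa s^2/2}$ and $F_2=e^{-\tau^2t^2/2}$, by the definition of $k$.

Conversely, suppose \eqref{eq:cf} holds. For small nonzero $s$ and $t$, put $r_1(s)=-F_1'/(sF_1)$ and $r_2(t)=-F_2'/(tF_2)$. Then
\[
\{1+r_1(s)\}\{v+r_2(t)\}+c^2=k\,r_1(s).
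\]
As $t\to0$, $r_2(t)\to\tau^2$. The limiting equation is linear in $r_1(s)$ with coefficient $k-v-\tau^2=(v+\tau^2+c^2)/\kappa\ne0$, and its only solution is $r_1(s)=\kappa$. Substituting back gives $r_2(t)=\tau^2$. So $F_1$ and $F_2$ agree near zero with centered normal characteristic functions. They agree everywhere, because a normal distribution is determined by its moments. \qed

\end{document}
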